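# Finding the Best Move in a Noisy Game Tree without a Union Bound over the Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give an algorithm that identifies the best move in a minimax tree with $L$ noisy leaves. Its sample complexity is the usual sum of inverse squared gaps times a logarithmic factor. On every instance the term $\log L$ in the existing bounds is replaced by at most $\log\log L$, and for trees of bounded depth it disappears. On every tree, the new factor is optimal in the worst case once gaps may be as small as $1/L$. For games with transpositions, $\log L$ is necessary. The algorithm carries the count-dependent confidence level of the anytime Optimally Confident UCB algorithm from regret minimisation over to tree search.

## 1 Introduction

This article concerns fixed-confidence search in game trees, in the model of Teraoka et al. (2014) and Kaufmann and Koolen (2017). A known tree has root $o$, depth $D$ and $L$ leaves. Each internal node belongs to the maximising player $+$ or the minimising player $-$. The root belongs to $+$ and has at least two children, called *moves*. Sampling a leaf $\ell$ returns its unknown mean $\mu_\ell\in[0,1]$ plus independent $1$-subgaussian noise.

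Let $V_u$ be the minimax value of node $u$. Given $\varepsilon\in[0,1]$ and $\delta\in(0,1)$, the learner must return a move $a$ with $V_a\ge V_o-\varepsilon$ with probability at least $1-\delta$.

I write $u\succeq v$ if $u$ is an ancestor of $v$, possibly $v$ itself, and $\ell\wedge j$ for the lowest common ancestor of two leaves. Let $\Delta_*$ be the difference between the two largest values of moves, and assume $\Delta=\max\{\varepsilon,\Delta_*\}>0$. Define
$$
\Gamma_\ell=\max_{u\succeq\ell}|V_u-V_o|,\qquad \Delta_\ell=\max\{\Delta,\Gamma_\ell\},\qquad H=\sum_\ell\frac1{\Delta_\ell^2},\qquad d=1+\min\{D,\log L\}.
$$

The best gap-dependent guarantee I know for general trees and moderate $\delta$ is due to Kaufmann and Koolen (2017) and Huang et al. (2017). Their gaps are at most a constant times $\Delta_\ell$, and their bounds have order
$$
\sum_\ell\frac{1}{\Delta_\ell^2}\log\left(\frac{L\log(e/\Delta_\ell)}{\delta}\right).\tag{1}
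$$
The $L$ comes from a union bound over the leaves, which is known to be avoidable at depth one (Karnin et al., 2013; Jamieson et al., 2014). Kaufmann and Koolen suggest that it may be an artifact for deeper trees too. Huang et al. pose the challenge of a general bound that matches the depth-one results. The question addressed here is whether the $\log L$ in (1) is needed.

**The algorithm.** I call it OCTS, for optimally confident tree search. Each leaf has a *level* $k_\ell$, a *load* $w_\ell$ and a *probation clock*. All start at zero, and the last two are reset whenever the level increases.

At level $0$ the leaf has the interval $[\underline V_\ell,\overline V_\ell]=[0,1]$. At level $k\ge1$ its interval has width $2^{-k}$ and is centred at the average of
$$
n_k(w_\ell)=\left\lceil 32\cdot4^k\log\big(\lambda k\lfloor1+w_\ell\rfloor\big)\right\rceil,\qquad \lambda=4d/\delta,\tag{2}
$$
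samples drawn since reaching level $k$. Samples are drawn exactly when (2) calls for them. The endpoints $\underline V_u,\overline V_u$ at internal nodes are the minimax values of the leaf endpoints.

For $\sigma\in\{+,-\}$, a *$\sigma$-strategy at $u$* selects one child at each node of player $\sigma$ in the subtree of $u$. It is identified with the set of leaves that remain reachable from $u$. The greedy strategy $G^+(u)$ selects the largest $\underline V$, and $G^-(u)$ selects the smallest $\overline V$. The strategy $G^\sigma[\ell]$ at the root steers towards $\ell$ on the path to $\ell$ and is greedy elsewhere. All ties are broken by a fixed rule.

OCTS runs in phases $r=1,2,\ldots$. At the start of phase $r$ it records, and never changes afterwards, the *weights* and *shares*
$$
S_r(u)=\sum_{\ell\preceq u}4^{k_\ell},\qquad p_r^\sigma(u,j)=\prod_{(v,c)}\frac{S_r(c)}{S_r(v)}.\tag{3}
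$$
The product is over the edges $(v,c)$ on the path from $u$ down to the leaf $j$ whose upper end $v$ belongs to $\sigma$.

During phase $r$, a node is *active* if the interval of each of its ancestors is within distance $2^{-r}$ of the root's interval. A *cut* is an inactive node with an active parent. Its sign is $+$ if its interval lies above the root's, and $-$ if it lies below. These notions always refer to the current intervals, so nothing is discarded permanently.

Loads grow in a continuous virtual time, in one of two modes. Rates from different sources add, and leaves of level $0$ receive no load.

- **Probation.** If some active leaf has level less than $r$, let $\ell$ be an active leaf of lowest level, and run its probation clock at unit speed. For both signs $\sigma$, each $j\in G^\sigma[\ell]$, of level $k$ say, gains load at rate $p_k^{-\sigma}(\ell\wedge j,j)/S_k(j)$. When the clock reaches $i^34^i$, where $i=k_\ell+1$, the leaf $\ell$ moves to level $i$.

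- **Audit.** Otherwise, run the *audit clock* of the phase at unit speed. Let $a$ be the move with largest $\underline V$, and let $b$ be the move other than $a$ with largest $\overline V$. Consider the triples
$$(+,o,G^+(a)),\quad(+,o,G^+(b)),\quad(-,o,G^-(o)),\quad(\sigma,u,G^\sigma(u))\text{ for each cut }u\text{ of sign }\sigma.$$
For each such $(\sigma,u,C)$, each $j\in C$, of level $k$ say, gains load at rate $1/p_k^\sigma(u,j)$.

Phase $r$ ends when its audit clock, which starts at zero, reaches $r$. The stopping condition is *inspected* once per phase, when the audit clock passes an independent uniform point of $[0,r]$. If at that instant
$$
\overline V_b\le\underline V_a+\varepsilon,\tag{4}
$$
then OCTS returns $a$.

Each phase has bounded duration and bounded rates, so it draws finitely many samples. Within a phase the rates are constant between samples, and an implementation simply jumps from one event to the next.

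**Theorem 1.** *There is a universal constant $C$ such that OCTS halts almost surely and, with probability at least $1-\delta$, returns a move $a$ with $V_a\ge V_o-\varepsilon$ after at most*
$$
C\,H\log\left(\frac{d\,\log(e/\Delta)}{\delta}\right)\;\le\;4C\sum_\ell\frac1{\Delta_\ell^2}\log\left(\frac{\log(eL/\Delta_\ell)}{\delta}\right)
$$
*samples.*

The second expression replaces the $\log L$ of (1) by $\log\log L$ on every instance. The first shows that at bounded depth the factor multiplying $H$ does not involve $L$ at all.

Appendix A gives two lower bounds. For every tree and every small $\gamma\le1/L$, they show together with Theorem 1 that the best possible factor over instances with $\Delta_*\ge\gamma$ is $\Theta(\log(1/\delta)+\log\log(1/\gamma))$. If different lines of play may end in the same state, as Huang et al. allow, then a factor $\log L$ is unavoidable already at depth three.

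Other work treats different regimes. Asymptotic optimality as $\delta\to0$ is known for depth two (Kaufmann and Koolen, 2021) and for comparing the root with a given threshold (Nameki et al., 2026). Li et al. (2026) study a fixed budget in the depth-two model of Garivier et al. (2016). Work on noisy Boolean decision trees (Feige et al., 1994; Kenyon and King, 1994) corresponds to equal and known gaps.

**Intuition for the sample complexity.** Consider a minimising node with $m$ maximising children, each having one good leaf and one clearly poor leaf. Discarding even one good leaf changes the value, and safely discarding most of the poor ones takes about $m\log m$ samples. An algorithm that beats (1) must therefore tolerate many wrong intervals.

The way to do so comes from Lattimore (2016). His index OCUCB-$n$, with $\rho=1$, gives arm $j$ a confidence level of about
$$
\log\Big(t\Big/\sum\nolimits_i\min\{T_i,T_j\}\Big),
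$$
where the pull counts $T_i$ stand in for the unknown inverse squared gaps. His analysis bounds the expected *time* for which an index can be misleading. A separate "chasing" lemma shows that the pull counts are adequate stand-ins.

The load plays the part of this ratio. At depth one, the probation of any other leaf loads a level-$k$ leaf $j$ at rate $1/S_k(o)$. Up to logarithms, $S_k(o)$ is roughly $\sum_i\min\{T_i,T_j\}$.

In a deeper tree, each decision rests on a strategy for one player. If the decision is mistaken, that strategy meets the opponent's optimal strategy at a wrong leaf. The shares sum to one over the opponent's strategy, whatever its size, which bounds the expected time spent on mistakes. The same identity, applied to the other player, keeps the average load small.

The intervals and greedy strategies are those of Kaufmann and Koolen (2017) and Huang et al. (2017). Shares proportional to subtree size are familiar as balanced strategies in extensive-form games (Farina et al., 2020; Bai et al., 2022). Here the sizes are replaced by sampling effort.

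## 2 Concentration

Throughout the analysis the process is continued forever, ignoring the stopping rule. Each pair $(j,k)$ of a leaf and a level has its own independent stream of samples. A leaf is *wrong* when its interval does not contain its mean, which never happens at level $0$.

Let $Z_{j,k}$ be the Lebesgue measure of the set of loads $w\ge0$ at which leaf $j$ would be wrong at level $k$. It is the counterpart of the variable $\alpha$ in Lemma 5 of Lattimore (2016). Put
$$
z_k=2\zeta(4)(\lambda k)^{-4},\qquad q=\sum_{k\ge1}kz_k\le 3\lambda^{-4}\le\frac{\delta}{80d}.
$$

**Lemma 2.** *For every leaf $j$ and level $k\ge1$ the following hold.*

*(a) $\mathbb E[Z_{j,k}\mid S_k]\le z_k$.*

*(b) Suppose that on some set of times $j$ has level $k$, is wrong, and gains load at rate at least $1/\kappa$. Then that set has measure at most $\kappa Z_{j,k}$.*

*Proof.* For an integer $m\ge1$, all loads in $[m-1,m)$ give the same interval. It is wrong with probability at most
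$$2\exp\big(-n_k(m-1)4^{-k}/8\big)\le2(\lambda km)^{-4}.$$
Summing over $m$ gives $\mathbb E Z_{j,k}\le z_k$. No leaf reaches level $k$ before phase $k$, so $S_k$ depends only on streams of lower levels and is independent of $Z_{j,k}$.

For (b), the load is continuous and non-decreasing while the level is $k$. Hence the load gained at level $k$ while $j$ is wrong is at most $Z_{j,k}$. ∎

The next lemma replaces the union bound. Its proof is in Appendix B.

**Lemma 3.** *Let $k\ge1$ and let $C$ be a $\sigma$-strategy at $u$.*

*(a) $C$ meets every $(-\sigma)$-strategy at $u$ in exactly one leaf.*

*(b) $p_k^+(u,j)\,p_k^-(u,j)=S_k(j)/S_k(u)$ for every leaf $j\preceq u$.*

*(c) $\sum_{j\in C}p_k^{-\sigma}(u,j)=1$.*

*(d) If $u=o$ and $\ell\in C$, then $\sum_{j\in C}p_k^{-\sigma}(\ell\wedge j,j)\le dk$.*

## 3 Analysis of the Stopping Rule

The stopping rule gives the simplest instance of an argument that will be used three times.

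Define the optimal strategies $O^\sigma(u)$ and $O^\sigma[\ell]$ like $G^\sigma(u)$ and $G^\sigma[\ell]$, with the true values in place of the endpoints. They are deterministic. Following the path down to $j$ shows that
$$
\begin{aligned}
&\underline V_j\ge\underline V_u\ \text{ for } j\in G^+(u), &\qquad& \underline V_j\ge\underline V_{\ell\wedge j}\ \text{ for } j\in G^+[\ell],\\
&\mu_j\ge V_u\ \text{ for } j\in O^+(u), && \mu_j\ge V_{\ell\wedge j}\ \text{ for } j\in O^+[\ell].
\end{aligned}\tag{5}
$$
For player $-$ the inequalities are reversed and $\overline V$ replaces $\underline V$. Also, for any $v\succeq\ell$, the part of $G^\sigma[\ell]$ or $O^\sigma[\ell]$ below $v$ is a $\sigma$-strategy at $v$.

**Lemma 4.** *If the intervals of all active leaves have width at most $h$, then so do the intervals of all active nodes.*

*Proof.* Every internal node has a child whose interval contains its own: take the largest $\overline V$ at a $+$ node and the smallest $\underline V$ at a $-$ node. If the node is active, so is this child. Repeating this leads to an active leaf. ∎

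Let $a^*$ be the move selected by $O^+(o)$. Call an instant of audit *sound* if
$$\overline V_{a^*}\ge V_o,\qquad \underline V_a\le V_a,\qquad \underline V_b\le V_b.$$
Let $R=1+\lceil\log_2(1/\Delta)\rceil$.

**Lemma 5.** *The expected amount of unsound audit time, summed over all phases, is at most $2q$. At a sound instant of phase $r$:*

*(a) $\underline V_o\le V_o\le\overline V_o$;*

*(b) if (4) holds, then $V_a\ge V_o-\varepsilon$;*

*(c) if $r\ge R$, then (4) holds.*

*Proof.* Suppose $\overline V_{a^*}<V_o$. Let $j$ be the common leaf of $G^-(a^*)\subseteq G^-(o)$ and $O^+(a^*)=O^+(o)$. By (5), $\overline V_j<V_o\le\mu_j$, so $j$ is wrong. If its level is $k$, it gains load at rate at least $1/p_k^-(o,j)$.

Suppose instead that $\underline V_c>V_c$ for some $c\in\{a,b\}$. Then the common leaf $j$ of $G^+(c)$ and $O^-(c)\subseteq O^-(o)$ is wrong, and it gains load at rate at least $1/p_k^+(o,j)$.

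By Lemma 2b the unsound time is therefore at most
$$
\sum_{k\ge1}\sum_\sigma\sum_{j\in O^\sigma(o)}p_k^{-\sigma}(o,j)Z_{j,k}.
$$
By Lemmas 2a and 3c its expectation is at most $2\sum_kz_k\le2q$.

Now fix a sound instant. Part (a) follows from $\underline V_o=\underline V_a\le V_a\le V_o\le\overline V_{a^*}\le\overline V_o$.

Part (b) is trivial if $a=a^*$. Otherwise $V_o\le\overline V_{a^*}\le\overline V_b\le\underline V_a+\varepsilon\le V_a+\varepsilon$.

For (c), suppose (4) fails. During audit all active leaves have level $r$, so all active nodes have width at most $2^{-r}$ by Lemma 4. In particular $\varepsilon<\overline V_b-\underline V_o\le2^{-r}$. Since $\underline V_b\le\underline V_o<\overline V_b$, the move $b$ is active, and
$$
\min\{V_a,V_b\}\ge\underline V_b>\underline V_o-2^{-r}\ge V_o-2^{1-r}.
$$
Thus $\Delta_*<2^{1-r}$. Hence $\Delta<2^{1-r}$, which forces $r<R$. ∎

The inspection points are independent of the process. So with probability at least $1-2q$ every inspected instant is sound, and then OCTS returns a correct move by phase $R$. The instant inspected in phase $r$ is unsound with probability at most $2q/r$, which tends to zero, so OCTS halts almost surely.

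## 4 Proof of Theorem 1

It remains to bound the number $N$ of samples drawn in the first $R$ phases. There are two dangers. A leaf may climb higher than its gap warrants. Or it may reach a level long after the weights for that level were recorded, in which case its weight is too small and its load may be too large.

### Step 1: Setup and a chasing lemma

Consider pairs $(\ell,k)$ with $1\le k\le R$. Call a pair *needed* if $\Gamma_\ell\le2^{3-k}$, and *late* if $S_k(\ell)<4^{k-3}$. Since $4^R\le16/\Delta^2$, a needed pair has $4^k\le64/\Delta_\ell^2$. Summing a geometric series for each leaf gives
$$
\sum_{(\ell,k)\text{ needed}}4^k\le86H.\tag{6}
$$

Let $\mathcal P$ be the set of pairs $(\ell,k)$ such that $\ell$ reaches level $k$ by the end of phase $R$. Define
$$
M=L+\sum_{(\ell,k)\in\mathcal P}4^k,\qquad
X=\sum_{\substack{(\ell,k)\in\mathcal P\\ \text{not needed}}}k4^k,\qquad
Y=\sum_{\substack{(\ell,k)\text{ needed}\\ \text{and late}}}k4^k.
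$$
The variables $X$ and $Y$ measure the two dangers. All gaps are at most one, so $L\le H$ and
$$
\max_{k\le R}S_k(o)\le M\le87H+X.\tag{7}
$$

The following lemma says that a leaf with a small gap keeps up with the phases.

**Lemma 6.** *If $\Gamma_\ell\le2^{-r}$, then the probability that $\ell$ has level less than $r$ at the end of phase $r$ is at most $4dq/r$.*

*Proof.* On this event $\ell$ is inactive throughout the $r$ units of audit time in phase $r$. Consider a sound instant of this phase at which $\ell$ is inactive, and let $u\succeq\ell$ be the cut above it.

Suppose $u$ has sign $+$, and let $j$ be the common leaf of $G^+(u)$ and $O^-[\ell]$. By (5) and Lemma 5a,
$$
\mu_j\le V_{\ell\wedge j}\le V_o+2^{-r}\le\overline V_o+2^{-r}<\underline V_u\le\underline V_j.
$$
So $j$ is wrong. Let $k$ be its level. Because $u\succeq\ell\wedge j$, it gains load at rate at least
$$1/p_k^+(u,j)\ge1/p_k^+(\ell\wedge j,j).$$
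The last bound does not depend on $u$. A cut of sign $-$ is symmetric.

By Lemma 2b, the sound audit time in phase $r$ during which $\ell$ is inactive is at most
$$
\sum_{k\ge1}\sum_\sigma\sum_{j\in O^\sigma[\ell]}p_k^{-\sigma}(\ell\wedge j,j)Z_{j,k}.
$$
By Lemmas 2a and 3d this has expectation at most $2\sum_kdkz_k=2dq$. Unsound time adds at most $2q\le 2dq$ in expectation. Markov's inequality completes the proof. ∎

### Step 2: Sample decomposition

**Lemma 7.** *On every sample path,*
$$N\le33M\log\big(64\lambda R(1+12dR^5)\big)+46(X+Y).$$

*Proof.* For $(\ell,k)\in\mathcal P$, let $w_{\ell,k}$ be the load that $\ell$ accumulates at level $k$ during the first $R$ phases. For $k\le R$ let
$$W_k=\sum_{\ell:(\ell,k)\in\mathcal P}S_k(\ell)w_{\ell,k}.$$
I first bound the growth of $W_k$ in each mode.

During audit, Lemmas 3b and 3c show that a triple $(\sigma,u,C)$ increases $W_k$ at rate at most
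$$
\sum_{j\in C}\frac{S_k(j)}{p_k^\sigma(u,j)}=S_k(u)\sum_{j\in C}p_k^{-\sigma}(u,j)=S_k(u).
$$
There are three triples at the root, and the cuts have disjoint subtrees. So the total rate is at most $4S_k(o)\le4M$. The total audit time is at most $R^2$.

During probation, $W_k$ grows at rate at most $2dk\le2dR$ by Lemma 3d. A leaf whose level after phase $R$ is $m$ has been on probation for time at most
$$\sum_{i=1}^{\min\{m+1,R\}}i^34^i\le4R^3\sum_{i=0}^m4^i.$$
So the total probation time is at most $4R^3M$. Together these give
$$
W_k\le4R^2M+8dR^4M\le12dR^4M.\tag{8}
$$

By (2), a pair $(\ell,k)\in\mathcal P$ uses at most $33\cdot4^k\log(\lambda R(1+w_{\ell,k}))$ samples. Since $1\le S_k(\ell)\le4^k$,
$$
\log(1+w_{\ell,k})\le\log\frac{4^k}{S_k(\ell)}+\log\left(1+\frac{S_k(\ell)w_{\ell,k}}{4^k}\right).
$$
The first term is at most $\log64$ unless the pair is late, and it is always at most $k\log4$. Every late pair in $\mathcal P$ is counted in $X$ or in $Y$, so
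$$
\sum_{(\ell,k)\in\mathcal P}4^k\log\frac{4^k}{S_k(\ell)}\le M\log64+(X+Y)\log4.
$$
For the second term, apply Jensen's inequality with weights $4^k/M$, placing the remaining weight $L/M$ at zero. With (8) this gives
$$
\sum_{(\ell,k)\in\mathcal P}4^k\log\left(1+\frac{S_k(\ell)w_{\ell,k}}{4^k}\right)\le M\log\left(1+\frac1M\sum_{k=1}^RW_k\right)\le M\log(1+12dR^5).
$$
Adding the terms and using $33\log4\le46$ proves the lemma. ∎

### Step 3: Bounding the wasted probation time

For $1\le i\le R$, let $Q_i$ be the probation time in the first $R$ phases spent towards level $i$ by leaves $\ell$ for which $(\ell,i)$ is not needed.

**Lemma 8.** $\mathbb EQ_i\le4q\,\mathbb EM$.

*Proof.* Let $\mathcal U$ be the set of highest nodes $u$ with $|V_u-V_o|>2^{3-i}$. This set is deterministic and its members have disjoint subtrees. If $(\ell,i)$ is not needed, then $\ell$ has an ancestor in $\mathcal U$.

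Consider an instant at which such a leaf $\ell$ is on probation for level $i$, in a phase $r\ge i$. Put $h=2^{1-i}$. No active leaf has a lower level than $\ell$, so by Lemma 4 every active node has width at most $h$.

Every ancestor of $\ell$ is active, so its interval is within $2^{-r}\le h/2$ of the root's. Hence the intervals of all ancestors of $\ell$ lie in one interval $I$ of length at most
$$h+2(h/2+h)=2^{3-i}.$$
This interval cannot contain both $V_o$ and the value of the ancestor of $\ell$ in $\mathcal U$. So there is a node $v\in\mathcal U\cup\{o\}$ with $v\succeq\ell$ and $V_v\notin I$.

Suppose $V_v$ lies above $I$, and let $j$ be the common leaf of $O^+(v)$ and $G^-[\ell]$. By (5),
$$\mu_j\ge V_v>\overline V_{\ell\wedge j}\ge\overline V_j,$$
so $j$ is wrong. Let $k$ be its level. Since $v\succeq\ell\wedge j$, Lemma 3b shows that $j$ gains load at rate at least
$$
\frac{p_k^+(\ell\wedge j,j)}{S_k(j)}\ge\frac{p_k^+(v,j)}{S_k(j)}=\frac1{S_k(v)\,p_k^-(v,j)}.
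$$
The case where $V_v$ lies below $I$ is symmetric. By Lemma 2b,
$$
Q_i\le\sum_{k=1}^R\ \sum_{v\in\mathcal U\cup\{o\}}S_k(v)\sum_\sigma\sum_{j\in O^\sigma(v)}p_k^{-\sigma}(v,j)Z_{j,k}.
$$
Condition on $S_k$ in the $k$th term and apply Lemmas 2a and 3c. Since $\sum_{v\in\mathcal U\cup\{o\}}S_k(v)\le2S_k(o)\le2M$, we obtain $\mathbb EQ_i\le4\sum_kz_k\,\mathbb EM\le4q\,\mathbb EM$. ∎

### Step 4: Combining the bounds

Each promotion to level $i$ consumes $i^34^i$ units of probation time, so $X\le\sum_{i\le R}Q_i/i^2$. Lemma 8 then gives $\mathbb EX\le7q\,\mathbb EM$.

The variable $M$ is bounded by $2L4^R$, and $q\le1/80$. Taking expectations in (7) and rearranging gives $\mathbb EM\le96H$, and hence
$$\mathbb EX\le9\delta H.$$

If a needed pair $(\ell,k)$ is late, then $k\ge4$ and $\ell$ has level less than $k-3$ at the end of phase $k-3$. Lemma 6 with $r=k-3$ and (6) give
$$
\mathbb EY\le\sum_{(\ell,k)\text{ needed},\ k\ge4}k4^k\,\frac{4dq}{k-3}\le16dq\cdot86H\le18\delta H.
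$$

By Markov's inequality, $X+Y\le54H$ with probability at least $1-\delta/2$. On this event $M\le141H$ by (7). Since $\lambda=4d/\delta$ and $R\le2\log(e/\Delta)$, Lemma 7 yields
$$
N\le C\,H\log\left(\frac{d\log(e/\Delta)}{\delta}\right)
$$
for a universal $C$. By Section 3, OCTS returns a correct move by phase $R$ except with probability $2q\le\delta/2$. This proves the first bound of Theorem 1.

**The leaf-by-leaf form.** The leaf reached by optimal play has $\Gamma_\ell=0$, so $H\ge\Delta^{-2}$. The leaves with $\Delta_\ell^{-2}\ge H/(2L)$ contribute at least half of $H$, and each of them satisfies $\Delta_\ell\le\sqrt{2L}\,\Delta\le L\Delta$. For these leaves, both $d$ and $\log(e/\Delta)$ are at most $\log(eL/\Delta_\ell)$. The second bound follows. ∎

## 5 Discussion

The union bound in (1) is an artifact for trees, but it is a real cost for games with transpositions. What removes it is a confidence level for each leaf that reflects how much the search has relied on that leaf, relative to the effort spent on its competitors. Several refinements remain.

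**The depth term.** The term $\log d$ is absorbed by the others whenever $d$ is at most polynomial in $\log(e/\Delta)/\delta$. This covers bounded depth, gaps $\Delta\le L^{-c}$, and $\delta\le1/\log L$. In the remaining regime of deep trees with large gaps, Theorem 1 still pays $\log d$, and I do not claim that this is necessary. The factor $d$ is needed only because of Lemma 3d.

**Bounds in expectation.** Theorem 1 holds with high probability, as does (1). The parallel simulation idea of Chen and Li (2015) gives the same order in expectation. For $m\ge1$, run an independent copy of OCTS with confidence parameter $\delta8^{-m}$ on a fraction $2^{-m}$ of the steps, and return the first answer. The error probability is at most $\delta$. Let $m^*$ be the first copy for which the event of Theorem 1 holds. Then $\mathbb P\{m^*\ge m\}\le8^{1-m}$, and the total cost is $O(m^*2^{m^*})$ times the bound of Theorem 1.

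**Instance optimality.** The lower bound below concerns the worst-case multiple of $H$. Individual instances can be easier, since a proof that a move is best need not involve every leaf. At depth one, the instance-wise complexity is now described by the gap entropy (Aronow et al., 2026; Yao et al., 2026). I do not know its analogue for trees.

**Constants.** No attempt has been made to optimise the constants, and they are large. A version that reuses samples across levels and does without virtual time would be more attractive in practice.

## References

P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

Y. Bai, C. Jin, S. Mei and T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

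G. Farina, C. Kroer and T. Sandholm. Stochastic regret minimization in extensive-form games. *ICML*, 2020.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

A. Garivier, E. Kaufmann and W. M. Koolen. Maximin action identification: a new bandit framework for games. *COLT*, 2016.

Y. Gu, X. Li and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

R. Huang, M. M. Ajallooeian, C. Szepesvári and M. Müller. Structured best arm identification with fixed confidence. *ALT*, 2017.

K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil' UCB: an optimal exploration algorithm for multi-armed bandits. *COLT*, 2014.

Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

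E. Kaufmann and W. M. Koolen. Monte-Carlo tree search by best arm identification. *NIPS*, 2017.

E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.

C. Kenyon and V. King. On Boolean decision trees with faulty nodes. *Random Structures and Algorithms*, 1994.

T. Lattimore. Regret analysis of the anytime optimally confident UCB algorithm. arXiv preprint, 2016.

Y. Li, T. Nguyen and K.-S. Jun. $\varepsilon$-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.

S. Nameki, A. Nakamura, J. Komiyama and K. Tabata. An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600, 2026.

K. Teraoka, K. Hatano and E. Takimoto. Efficient sampling method for Monte Carlo tree search problem. *IEICE Transactions on Information and Systems*, 2014.

J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

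## Appendix A: Lower Bounds

The first bound embeds the two-armed problem of Farrell (1964) in an arbitrary tree. The argument with disjoint events follows Chen and Li (2015). Let $\tau$ denote the number of samples taken.

**Theorem 9.** *Fix any tree, standard Gaussian noise, $\varepsilon=0$, $\delta\le1/16$ and $0<\gamma\le\min\{1/16,1/L\}$. Suppose an algorithm returns a suboptimal move with probability at most $\delta$ on every instance with $\Delta_*>0$. Then on some instance with $\Delta_*\ge\gamma$,*
$$
\mathbb P\left\{\tau>\frac{H}{1800}\log\left(\frac{\log(1/\gamma)}{\delta}\right)\right\}\ge\frac12.
$$

*Proof.* Choose leaves $\ell_1,\ell_2$ below different moves, with means $1/2+\theta$ and $1/2$, where $|\theta|\le1/4$. The path to any other leaf departs from the union of the paths to $\ell_1$ and $\ell_2$ at some node. Give that leaf mean $0$ if this node belongs to $+$, and mean $1$ otherwise.

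The two moves then have values $1/2+\theta$ and $1/2$, and all other moves have value $0$. Every leaf other than $\ell_1,\ell_2$ has gap at least $1/4$. For $\theta\in[\gamma,\sqrt\gamma]$ we therefore have $\Delta_*=\theta$ and $H\le16L+2\theta^{-2}\le18\theta^{-2}$.

Let $A$ be the event that the algorithm stops and returns the move above $\ell_1$. For $\theta<0$ we have $\mathbb P_\theta\{A,\ \tau\le n\}\le\delta$. Letting $\theta\uparrow0$ and then $n\to\infty$ gives $\mathbb P_0(A)\le\delta$.

Suppose that $\kappa>0$ satisfies
$$
\mathbb P_\theta\{\tau\le\kappa\theta^{-2}\}>1/2\qquad\text{for all }\theta\in[\gamma,\sqrt\gamma].\tag{9}
$$
Let $E_\theta=A\cap\{\theta^{-2}/16<\tau\le\kappa\theta^{-2}\}$. The relative entropy between $\mathbb P_\theta$ and $\mathbb P_0$ over the first $n$ samples is at most $n\theta^2/2$. By Pinsker's inequality, $\mathbb P_\theta\{A,\ \tau\le\theta^{-2}/16\}\le\delta+1/8$. Hence
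$$\mathbb P_\theta(E_\theta)\ge\tfrac12-\delta-\big(\delta+\tfrac18\big)\ge\tfrac14.$$
In particular, (9) forces $\kappa>1/16$.

Assume for now that $\kappa\ge1$. The data processing inequality gives
$$\kappa/2\ge\tfrac14\log\big(1/\mathbb P_0(E_\theta)\big)-\log2,$$
so $\mathbb P_0(E_\theta)\ge e^{-2\kappa}/16$.

Take $\theta^2=\gamma(16\kappa)^{-m}$ for the integers $0\le m\le\log(1/\gamma)/\log(16\kappa)$. These values of $\theta$ lie in $[\gamma,\sqrt\gamma]$, and the corresponding events $E_\theta$ are disjoint subsets of $A$. Therefore
$$
\delta\ge\frac{\log(1/\gamma)}{16\log(16\kappa)}\,e^{-2\kappa}.
$$
With $\Lambda=\log(\log(1/\gamma)/\delta)$, this gives $\Lambda\le2\kappa+\log(16\log(16\kappa))\le6\kappa$.

For a general $\kappa$ satisfying (9), apply this to $16\kappa>1$, which also satisfies (9). It follows that $\Lambda\le96\kappa$. Thus (9) fails for $\kappa=\Lambda/100$, and the result follows from $H\le18\theta^{-2}$. ∎

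In a game *with transpositions*, several leaves may represent the same terminal state. Then $L$ counts terminal states, and $H$ has one term for each state, of size at most $\Delta^{-2}$.

I use the following result of Feige et al. (1994); see also Theorem 1.1 of Gu et al. (2025). Suppose each query to one of $n$ bits is answered incorrectly with probability $1/3$, independently. Then computing their parity with error probability at most $1/3$ requires $\Omega(n\log n)$ queries.

**Theorem 10.** *For every odd $L\ge3$ there is a game with transpositions, of depth three and with two moves, and a family of Bernoulli instances with $H\le36L$, such that the following holds. If an algorithm returns the best move within $N$ samples with probability at least $2/3$ on each instance, then $N=\Omega(L\log L)$.*

*Proof.* Let $L=2n+1$. The first move ends in a state of mean $1/2$. After the second move, player $+$ chooses $y\in\{0,1\}^n$ of odd parity, player $-$ chooses $i\in\{1,\ldots,n\}$, and the game ends in state $(i,y_i)$.

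For $x\in\{0,1\}^n$, give state $(i,c)$ mean $2/3$ if $c=x_i$, and mean $1/3$ otherwise. The second move has value $2/3$ if $x$ has odd parity and $1/3$ if not. So $\Delta_*=1/6$ and $H\le36L$.

A sample from $(i,c)$ is simulated by making one noisy query to $x_i$ and reporting whether the answer equals $c$. Running the algorithm for at most $N$ samples therefore computes the parity of $x$ with error probability at most $1/3$. ∎

## Appendix B: Proof of Lemma 3

For (a), the two strategies together select one child at every internal node below $u$. They therefore determine a single path from $u$ to a leaf.

For (b), the product of $S_k(c)/S_k(v)$ over all edges from $u$ to $j$ telescopes.

For (c), start at $u$ and follow $C$ at nodes of player $\sigma$. At a node $v$ of player $-\sigma$, move to the child $c$ with probability $S_k(c)/S_k(v)$. This random path ends in $C$, and it ends at $j\in C$ with probability $p_k^{-\sigma}(u,j)$.

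For (d), the leaf $j=\ell$ contributes $1$. Any other $j\in C$ branches off the path to $\ell$ at a node $v$ of player $-\sigma$. Let $c$ be the child of $v$ on that path. Applying (c) at the other children of $v$ shows that the leaves with $\ell\wedge j=v$ contribute
$$
1-\frac{S_k(c)}{S_k(v)}\le\min\left\{1,\ \log\frac{S_k(v)}{S_k(c)}\right\}.
$$
Sum along the path, using $S_k(o)\le L4^{k-1}$ and $S_k(\ell)\ge1$. The total is at most
$$
1+\min\{D,\ \log L+(k-1)\log4\}\le d+(k-1)\log4\le dk,
$$
because $d\ge1+\log2>\log4$. ∎

## Appendix C: Table of Notation

| Symbol | Meaning |
|---|---|
| $o,\ L,\ D$ | root, number of leaves, depth |
| $d$ | $1+\min\{D,\log L\}$ |
| $V_u,\ [\underline V_u,\overline V_u]$ | value and current interval of node $u$ |
| $\Delta,\ \Gamma_\ell,\ \Delta_\ell,\ H$ | gaps and complexity, see Section 1 |
| $k_\ell,\ w_\ell$ | level and load of leaf $\ell$ |
| $n_k(w),\ \lambda$ | see (2) |
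| $S_k(u),\ p_k^\sigma(u,j)$ | weights and shares, see (3) |
| $G^\sigma(u),\ O^\sigma(u)$ | greedy and optimal strategies at $u$ |
| $G^\sigma[\ell],\ O^\sigma[\ell]$ | the same at the root, steered towards $\ell$ |
| $Z_{j,k},\ z_k,\ q$ | see Section 2 |
| $R$ | $1+\lceil\log_2(1/\Delta)\rceil$ |
| $\mathcal P,\ M,\ X,\ Y$ | see Step 1 of Section 4 |
| $Q_i$ | wasted probation time for level $i$ |
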